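# CoxPair: Controlled Feature Selection for the Cox Model under Covariate-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yu and Zhao (2023) obtained finite-sample control of the false discovery rate (FDR) in the Cox model under two assumptions: the covariate distribution is known, and censoring does not depend on the irrelevant covariates. We remove both. Our procedure controls the FDR for every sample size $n$, dimension $p$, covariate distribution and conditionally independent censoring mechanism. When $p\le cn$, it has high power at the minimax signal strength $\{\log(ep/s)/n\}^{1/2}$, whatever the number $s$ of signals. Given an upper bound on the sparsity, it is also rate optimal in ultrahigh dimensions. Without such a bound, validity under all censoring mechanisms has a price, which we determine. For known Gaussian covariates and $sp\le n^2/\log^2 n$, the optimal signal strength against independently censored sparse alternatives is of order $\{\log(ep/s)/n\}^{1/2}+p^{1/2}/(ns^{1/4})$.

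*Running title*: CoxPair

## 1 Introduction

The proportional hazards model (Cox, 1972) allows censoring to depend on the covariates in any way. This matters in observational studies, where the features that predict dropout need not be those that predict survival. A feature selection method for this model should ideally keep the same freedom.

Li, Yu and Zhao (2023), henceforth LYZ, combined model-X knockoffs (Candès et al., 2018) with the Cox Lasso and proved finite-sample FDR control. Their theorem needs exact knockoffs, and hence the covariate distribution. It also needs censoring to be free of the irrelevant covariates, a condition shared with Dong et al. (2022). LYZ further showed that the power tends to one if $s=o\{(n/\log(np))^{1/2}\}$ and the signals exceed $\{\log(np)/n\}^{1/2}$ by a diverging factor. That result assumes in advance that the procedure selects at least $cs$ features.

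Later work has left the finite-sample problem open. Zhang, Li and Weng (2026) allow general conditionally independent censoring, but their FDR control is asymptotic and assumes a sparse inverse information matrix. The guarantee of Mehler, Koka and Muma (2026) assumes independent null predictors. The obstacle is that censoring can create dependence among the covariates of the subjects still at risk (Van Lancker et al., 2023).

In this paper we propose CoxPair, which controls the FDR in finite samples with no assumption beyond the Cox model. Its power is rate optimal up to $p\asymp n$. A second version, valid under a sparsity bound, covers the range of $(n,p,s)$ in the power theorem of LYZ. A third version needs only two bounds on the covariate distribution and has power up to $p\asymp n^2$. A matching lower bound shows that, in high dimensions, no procedure can keep both guarantees of LYZ once their censoring condition is deleted. To our knowledge, the finite-sample guarantee with optimal power and the rate $p^{1/2}/(ns^{1/4})$ are new.

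Several tools are borrowed. The paired likelihood is due to Holt and Prentice (1974). Our pilot estimator is Slope (Bogdan et al., 2015), analyzed along the lines of Bellec et al. (2018) with the small-ball method of Mendelson (2015). Estimating a pilot's error on held-out data follows Robins and van der Vaart (2006) and Nickl and van de Geer (2013). We also use balancing weights (Javanmard and Montanari, 2014; Athey et al., 2018), sparsity certificates (Gautier and Tsybakov, 2011), the split likelihood ratio (Wasserman et al., 2020) and self-concordance (Bach, 2010). The lower bound uses the chi-square mixture method (Ingster et al., 2010), with a hidden direction shared by the design and the coefficients as in Cai and Guo (2017). Here that dependence must be produced by censoring alone.

Section 2 describes the method, Section 3 states its properties, and Section 4 concludes. The proofs are in the Supporting Information.

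## 2 Controlled feature selection in the Cox model

### 2.1 Model Setting

Let $x\in\mathbb R^p$ be the covariate vector, $T$ the survival time and $U$ the censoring time. We observe $n\ge6$ independent copies of $(Y,x,\delta)$, where $Y=T\wedge U<\infty$ and $\delta=I(T\le U)$. A *Cox law* is any distribution under which $T$ and $U$ are independent given $x$ and $T$ has hazard
$$h(t\mid x)=h_0(t)\exp(\beta_0^\top x).$$
Write $\Lambda_0(t)=\int_0^th_0$, $S_0=\{j:\beta_{0j}\ne0\}$ and $s=|S_0|$. For a selected set $\widehat S$,
$$\mathrm{FDP}=\frac{|\widehat S\setminus S_0|}{|\widehat S|\vee1},\qquad \mathrm{FDR}=E(\mathrm{FDP}),\qquad \mathrm{power}=\frac{E|\widehat S\cap S_0|}{s}.$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $e_j$ is the $j$th basis vector. The ordered absolute entries of $v$ are $|v|_{(1)}\ge\dots\ge|v|_{(p)}$, and $\|v\|_{[k]}=\max_{|J|\le k}\|v_J\|$. We put $\phi(u)=\log(1+e^u)$ and $\sigma=\phi'$.

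### 2.2 Paired Comparisons

Take two subjects and mark the second by a prime. Let $D=I(T\wedge T'\le U\wedge U')$ indicate that a failure is observed while both are at risk, and set $z=D(x-x')$. Let $y=I(T<T')$ if $D=1$, and let $y$ be an independent fair coin otherwise. These quantities can be computed from the data. Under every Cox law,
$$P(y=1\mid z)=\sigma(\beta_0^\top z);\tag{1}$$
see Lemma 1. Censoring thus affects only the design of a logistic regression. The distribution of $z$ is unknown even when that of $x$ is known.

### 2.3 Our Methodology: CoxPair

Fix a target level $q\in(0,1)$. Let $N=\lfloor n/6\rfloor$, $\alpha=q/10$ and $t_N=(\alpha N)^{-1/2}$. Form three folds, numbered $0,1,2$, of $N$ disjoint pairs each. Write $\mathbb P_l$ for the average over fold $l$.

**Step 1. Construct candidates.** Let $\omega_j=\{\log(ep/j)/N\}^{1/2}$ and $\|b\|_*=\sum_j\omega_j|b|_{(j)}$. For a constant $\lambda>0$, compute
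$$\widehat\beta\in\arg\min_b\ \mathbb P_0\{\phi(b^\top z)-y\,b^\top z\}+\lambda\|b\|_*.$$
Let $m=\max\{j:|\widehat\beta|_{(j)}\ge\omega_j\}$, with $\max\emptyset=0$, and let $A$ index the $m$ largest absolute entries. Obtain $\widetilde\beta$ from $\widehat\beta$ by setting the entries outside $A$ to zero. Put $W_j=\widetilde\beta_j^2$.

**Step 2. Bound the error on the candidates.** We compute an upper confidence bound $r$ for $\|(\beta_0-\widetilde\beta)_A\|$. Put $\widetilde\varepsilon=y-\sigma(\widetilde\beta^\top z)$ and $w=\sigma'(\widetilde\beta^\top z)$. For $l=1,2$, define $g_l=\mathbb P_l\widetilde\varepsilon z$, $H_l=\mathbb P_lwzz^\top$ and
$$B_l(v)=\mathbb P_l\{\phi(\widetilde\beta^\top z+v^\top z)-\phi(\widetilde\beta^\top z)-\sigma(\widetilde\beta^\top z)v^\top z\}.$$
For $a\in\mathbb R^p$ and a tolerance $\mu\ge0$, solve the linear program
$$G_l(a)=\min_{G,f}\big\{G:\ \max_i|f_i|\le G,\ \ \|\mathbb P_lfwz-a\|_\infty\le\mu G\big\}.$$
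Choose an optimal $f$ as a function of $a$, $\widetilde\beta$ and the $z_i$ only, and set $L_l(a)=\mathbb P_lf\widetilde\varepsilon$. Write $L=(L_1(e_j))_{j\le p}$ and $G=\max_jG_1(e_j)$.

The user chooses one of three radii in advance. A radius is $+\infty$ if its proviso fails or one of its linear programs is infeasible.

*No side information.* Take $\mu=0$ and $\Gamma=G_1(g_2)\vee G_2(g_1)$. Provided $\Gamma\le1/2$, set
$$\bar B=2|L_1(g_2)+L_2(g_1)|+4\Gamma t_N+4t_N^2,$$
$$r_1=\min\Big[\|L_A\|+\sqrt m\,G(t_N+\bar B),\ \ \sup\{\|v\|:B_1(v)\le\bar B\}\Big].$$

*A sparsity bound $k$.* Take $\mu=\omega_1$ and $k'=k+m$. Let $\nu=\|g_1\|_{[k']}+\mu\sqrt{k'}$ and $t_N'=\{\log(2p/\alpha)/N\}^{1/2}+t_N^2$. Provided $\sqrt{k'}G\nu\le1/2$, set
$$r_2=\|L_A\|+2\sqrt m\,G\big(t_N'+\nu\|L\|_{[k']}\big).$$

*A matrix $\Sigma\succ0$ and a constant $K_0\ge1$.* For this radius, replace each $z$ by $\Sigma^{-1/2}z$ and each coefficient vector $b$ by $\Sigma^{1/2}b$. In these coordinates, let $\Pi$ be the orthogonal projection onto the span of $\widetilde\beta$ and $\{\Sigma^{-1/2}e_j:j\in A\}$. Define $M_l=\Pi H_l(I-\Pi)$, $\widehat\pi=\mathbb P_1D-t_N$ and
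$$\kappa=\frac{\widehat\pi^3}{32K_0^2}\,\sigma'\Big(1+\frac{2K_0\|\widetilde\beta\|}{\widehat\pi^{1/2}}\Big),$$
$$R=\kappa^{-1}\big(2|g_1^\top g_2|+4K_0^4\sqrt p\,t_N^2\big)^{1/2},\qquad \bar M=\big(2\|M_1M_2^\top\|+4K_0^4\sqrt p\,t_N^2\big)^{1/2}.$$
Provided $\widehat\pi>0$ and $R<1$, set
$$r_3=\|\Sigma^{-1/2}\|\min\Big[R,\ \kappa^{-1}\big(\|\Pi g_1\|+K_0t_N\sqrt{m+1}+\bar MR+K_0^3R^2\big)\Big].$$

**Step 3. Select.** Let $\mathcal W$ be the set of nonzero $W_j$. With $\min\emptyset=+\infty$, put
$$\tau=\min\Big\{u\in\mathcal W:\ \frac{r^2/u}{|\{j:W_j\ge u\}|}\le\frac q2\Big\},\qquad \widehat S=\{j:W_j\ge\tau\}.$$

This has the form of the knockoff threshold, with $r^2/u$ replacing the count of negative statistics. Every quantity comes from convex programming or linear algebra, except the supremum in $r_1$. That supremum may be omitted without affecting any result below when $s^2\log(ep/s)\le n$.

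## 3 Theoretical Properties

We first establish FDR control, then analyze the power, and finally prove that the rates cannot be improved.

### 3.1 FDR Control

The radius $r_1$ needs no condition. Each of the other two needs its side information to be correct.

**Condition 1.** $s\le k$.

**Condition 2.** For each unit vector $v$, the variable $V=v^\top\Sigma^{-1/2}(x-x')$ satisfies $EV^4\le K_0^4$ and $P(|V|\le u)\le K_0u$ for all $u>0$.

Neither condition involves the censoring. Condition 2 holds with $K_0=2$ when $x\sim N(0,\Sigma)$.

**Theorem 1.** *Consider any Cox law and any $n\ge6$, $p\ge1$, $\lambda>0$ and $q\in(0,1)$. CoxPair with $r=r_1$ satisfies*
$$P(\mathrm{FDP}>q/2)\le q/2,\qquad\text{and hence}\qquad\mathrm{FDR}\le q.$$
*The same holds for $r=r_2$ under Condition 1, and for $r=r_3$ under Condition 2.*

The first statement is the exact FDR guarantee of LYZ's Theorem 1, for a different procedure, with both of their assumptions removed.

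### 3.2 Power Analysis

**Condition 3.** For some $K\ge1$, we have $\|\beta_0\|\le K$ and, for each unit vector $v$,
$$E\exp\big[\{v^\top(x-x')\}^2/K^2\big]\le2,\qquad E(v^\top z)^2\ge1/K.$$

The last inequality says that censoring leaves some information in every direction. Censoring may depend on all $p$ covariates. We assume nothing about the number of selections or the sparsity of the inverse information matrix. Condition 3 and the boundedness and compatibility conditions of LYZ do not imply one another.

**Theorem 2.** *For $q,\eta\in(0,1)$ and $K\ge1$, there are positive constants $\lambda,c_0,C_0$, depending only on $(q,\eta,K)$, with the following property. If Condition 3 holds, $s\ge1$ and $\min_{j\in S_0}|\beta_{0j}|\ge C_0\rho_n$, then CoxPair has power at least $1-\eta$ in each of these cases.*

*(a) $r=r_1$, $p\le c_0n$, and $\rho_n=\{\log(ep/s)/n\}^{1/2}$.*

*(b) $r=r_2$, $s\le k\le\{c_0n/\log(ep)\}^{1/2}$, and $\rho_n=\{\log(ep)/n\}^{1/2}$.*

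*(c) $r=r_3$, Condition 2 holds with $K_0\le K$, the eigenvalues of $\Sigma$ lie in $[1/K,K]$, $s\log(ep/s)\le c_0n$, $p\le c_0n^2$, and*
$$\rho_n=\sqrt{\frac{\log(ep/s)}n}+\frac{p^{1/4}}{\sqrt{ns}}.$$

*(d) The setting is that of (c), in addition $x\sim N(0,\Sigma)$ and $U$ is independent of $x$, and now*
$$\rho_n=\sqrt{\frac{\log(ep/s)}n}+\frac{\sqrt p}{n\,s^{1/4}}.\tag{2}$$

The procedure does not use $s$, and case (a) includes dense signals. With the largest permitted $k$, the sparsity assumption of LYZ implies $s\le k$ for large $n$, so case (b) covers their range of dimensions. In case (d), independent censoring is used only for power. The FDR is controlled whether or not it holds.

### 3.3 Optimality

Let $\pi_0=\frac12P(|N(0,1)|\le1)$. For $|S|=s$ and $\rho>0$, let $P_S$ be the Cox law with $x\sim N(0,I_p)$, $\beta_0=\rho\mathbf 1_S$ and $h_0(t)=I(t>1)$. Its censoring time is independent of $(x,T)$. It is uniform on $(0,1)$ with probability $1-\pi_0$, and otherwise equals one plus a standard exponential variable. Define
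$$\rho^{(1)}=\Big(\frac{\log(ep/s)}n\wedge1\Big)^{1/2},\qquad \rho^{(2)}=\frac1{\sqrt s}\Big(\frac{\sqrt p}n\wedge1\Big)^{1/2}\Big(\frac{\sqrt{sp}}n\wedge\frac1{\log n}\Big)^{1/2}.$$

**Theorem 3.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. Let $p\ge2s$ and $0<\rho\le c_\eta(\rho^{(1)}\vee\rho^{(2)})$. Any procedure, possibly randomized, with $\mathrm{FDR}\le q$ at every Cox law with $N(0,I_p)$ covariates has power at most $3q+\eta$ at some $P_S$. If $\rho\le c_\eta\rho^{(1)}$, FDR control at the laws $P_S$ alone gives the same conclusion.*

When $\rho\sqrt s\le1$, the law $P_S$ satisfies Condition 3 with an absolute constant $K$. Indeed, $P(D=1\mid x,x')\ge\pi_0^2/3$ on $\{\beta_0^\top x\ge0\}$, so $E(v^\top z)^2\ge\pi_0^2/3$ by symmetry.

Suppose $q<1/3$ and $p\ge2s$. Then case (a) of Theorem 2 is rate optimal. So is case (b) when $p\ge n$, since then $s\le\sqrt p$. If $sp\le n^2/\log^2n$, then $\rho^{(2)}=\sqrt p/(ns^{1/4})$, so **(2) is the minimax signal strength in case (d)**.

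The second term of (2) dominates when $p\gg n\sqrt s\log(ep/s)$. For example, let $s$ be fixed and $p=n^2$. No procedure that is valid under all censoring can reliably find coefficients of size $c/\sqrt{\log n}$, whereas the signal scale in LYZ is $\sqrt{\log n/n}$.

## 4 Conclusions

Finite-sample FDR control in the Cox model requires neither a known covariate distribution nor a restriction on how censoring depends on the covariates. This generality costs only a constant factor in signal strength when $p\le cn$ or a suitable sparsity bound is available. In higher dimensions without such a bound, it costs the additional term in (2).

The contribution is theoretical. The constants are conservative, and we make no claim about performance at moderate sample sizes. The lower bound uses laws under which some subjects drop out before failures begin. For $p\gg n$ and alternatives with general censoring, a gap can remain between Theorem 2(c) and Theorem 3.

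## Supporting Information

## Appendix S1: Proofs of the main results and technical details

Write $\Delta=\beta_0-\widetilde\beta$ and $\varepsilon=y-\sigma(\beta_0^\top z)$. Let $\xi_l(a)=\mathbb P_lf\varepsilon$, with the weights $f$ that define $L_l(a)$. Statements about folds 1 and 2 are conditional on fold 0. The conditional means of $g_l,H_l,M_l$ are denoted by $g,H,M$. We begin with four lemmas.

**Lemma 1.** *Every Cox law satisfies (1).*

*Proof.* Put $a=e^{\beta_0^\top x}$ and $a'=e^{\beta_0^\top x'}$. Given $(x,x',U,U')$, the event $\{T<T',\,D=1\}$ has probability
$$\int_0^{U\wedge U'}ah_0(t)e^{-(a+a')\Lambda_0(t)}dt=\frac a{a+a'}\Big\{1-e^{-(a+a')\Lambda_0(U\wedge U')}\Big\}.\tag{3}$$
The factor in braces is the conditional probability that $D=1$, and $a/(a+a')=\sigma\{\beta_0^\top(x-x')\}$. On $\{D=0\}$, the coin has probability $1/2=\sigma(0)$. ∎

**Lemma 2.** *Let $l\in\{1,2\}$.*

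*(i) If $G_l(a)<\infty$, then*
$$|L_l(a)-a^\top\Delta-\xi_l(a)|\le G_l(a)\{B_l(\Delta)+\mu\|\Delta\|_1\}.\tag{4}$$

*(ii) Suppose $a$ does not depend on the responses in fold $l$. Given all $z_i$ and the other folds, $\xi_l(a)$ has mean zero and variance at most $G_l(a)^2/N$, and $P\{|\xi_l(a)|>G_l(a)u\}\le2e^{-2Nu^2}$.*

*(iii) With probability at least $1-\alpha$, $B_l(\Delta)\le g_l^\top\Delta+t_N^2$.*

*Proof.* Since $|\sigma''|\le\sigma'$, Taylor's formula with integral remainder gives, for all real $u$ and $d$,
$$|\sigma(u+d)-\sigma(u)-\sigma'(u)d|\le\phi(u+d)-\phi(u)-\sigma(u)d\le d^2.\tag{5}$$
Thus $\widetilde\varepsilon=\varepsilon+wz^\top\Delta+\varrho$ with $\mathbb P_l|\varrho|\le B_l(\Delta)$. Multiplying by $f$ and averaging gives (i). Part (ii) follows from (1) and Hoeffding's inequality.

For (iii), $N\{B_l(\Delta)-g_l^\top\Delta\}$ is the log likelihood ratio of $\widetilde\beta$ against $\beta_0$ on fold $l$. Its exponential has mean one, so it exceeds $Nt_N^2=1/\alpha$ with probability at most $e^{-1/\alpha}\le\alpha$. ∎

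**Lemma 3.** *Let $X_i\in\mathbb R^p$ be i.i.d. over folds 1 and 2, with mean $b$ and covariance $V\preceq v_0I$. Then $Z=(\mathbb P_1X)^\top(\mathbb P_2X)$ satisfies*
$$EZ=\|b\|^2,\qquad\operatorname{var}Z\le2v_0\|b\|^2/N+pv_0^2/N^2.$$
*With probability at least $1-\alpha$, $\|b\|^2\le2Z+4v_0\sqrt p\,t_N^2$.*

*Proof.* The variance equals $2b^\top Vb/N+\operatorname{tr}(V^2)/N^2$. By Chebyshev's inequality, with probability at least $1-\alpha$,
$$\|b\|^2\le Z+\sqrt{2v_0}\,\|b\|t_N+v_0\sqrt p\,t_N^2\le Z+\|b\|^2/2+2v_0\sqrt p\,t_N^2.\qquad∎$$

In Lemma 4 and the proof of Theorem 2, we put $\epsilon_n^2=s\log(ep/s)/n$. Note that $s/n\le\epsilon_n^2\le p/n$. The constants $c,C$ depend only on $(q,\eta,K)$. We choose $c_0$ after them, and $C_0$ last. Each probabilistic bound is taken with a constant large enough that it fails with probability at most $\eta/200$, which we abbreviate by "w.h.p." Fewer than 100 such bounds are used.

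**Lemma 4.** *Assume Condition 3 and $\epsilon_n^2\le c_0$. For suitable constants $\lambda,c_1>0$, w.h.p.*
$$\|\widehat\beta-\beta_0\|+\|\Delta\|\le C\epsilon_n,\qquad m\le Cs.\tag{6}$$
*Moreover, w.h.p., for $l=1,2$ and all $v$ with $\|v\|_*\le c_1\|v\|$,*
$$\mathbb P_lw|v^\top z|\ge c\|v\|,\qquad B_l(v)\ge c\min(\|v\|^2,\|v\|).\tag{7}$$

*Proof.* *A multiplier bound.* Let $\zeta=\mathbb P_l\chi z$, where the $(\chi_i,z_i)$ are i.i.d., $|\chi|\le1$ and $E(\chi\mid z)=0$. Each $\sqrt N\zeta_j$ is sub-Gaussian, so $\Xi=p^{-1}\sum_j\exp(N\zeta_j^2/C)\ge1$ has mean at most 2. Also
$$N|\zeta|_{(j)}^2\le C\log(p\Xi/j)\le C\,\Xi\log(ep/j).$$
Consequently
$$|\zeta^\top v|\le C\,\Xi^{1/2}\|v\|_*\quad\text{for all }v.\tag{8}$$

*A small-ball bound.* Fix $b$ with $\|b\|\le K+1$. By the Paley–Zygmund inequality, there is a constant $a>0$ with $P(|v^\top z|\ge2a)\ge3a$ for all unit $v$. By Chebyshev's inequality, there is a constant $a'$ with $P(|b^\top z|>a')\le a$. Define
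$$F_v(z)=I(|b^\top z|\le a')\min\{1,(|v^\top z|/a-1)_+\},$$
so that $EF_v\ge2a$. Symmetrization, the contraction inequality and (8) give
$$E\sup_{\|v\|=1,\ \|v\|_*\le c_1}|\mathbb P_lF_v-EF_v|\le Cc_1/a.$$
For small $c_1$, the supremum is at most $a$ w.h.p. Then, for every $v$ in the cone $\|v\|_*\le c_1\|v\|$, at least $aN$ pairs have $|b^\top z|\le a'$ and $|v^\top z|\ge a\|v\|$.

For $|u|\le a'$, we have $\sigma'(u)\ge c$ and $\phi(u+d)-\phi(u)-\sigma(u)d\ge c\min(d^2,|d|)$. This proves (7) on any fold, with $b$ in place of $\widetilde\beta$. Let $B_0$ denote the version of $B_l$ on fold 0 with $b=\beta_0$.

*The pilot.* Put $v=\widehat\beta-\beta_0$ and $\Omega^2=\sum_{j\le s}\omega_j^2\le2s\log(ep/s)/N$. The norm $\|\cdot\|_*$ is a maximum over assignments of the weights to coordinates. Assign the first $s$ weights to $S_0$ in decreasing order of $|\beta_{0j}|$, and the rest in decreasing order of $|v_j|$. This gives
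$$\|\widehat\beta\|_*\ge\|\beta_0\|_*-\Omega\|v\|+\sum_{j>s}\omega_j|v|_{(j)}\ge\|\beta_0\|_*+\|v\|_*-2\Omega\|v\|.$$
For large $\lambda$, (8) gives $(\mathbb P_0\varepsilon z)^\top v\le\lambda\|v\|_*/2$ w.h.p. Optimality of $\widehat\beta$ then yields
$$B_0(v)+\lambda\|v\|_*/2\le2\lambda\Omega\|v\|.$$
For small $c_0$, this places $v$ in the cone, so $c\min(\|v\|,1)\le2\lambda\Omega$. Hence $\|v\|\le C\epsilon_n$.

If $m\ge2s$, at least $m/2$ null coordinates have $|\widehat\beta_j|\ge\omega_m$. Thus $m\log(ep/m)\le Cs\log(ep/s)$, which implies $m/s\le C\{1+\log(m/s)\}$ and so $m\le Cs$.

An entry of $\widehat\beta$ of rank $j>m$ is smaller than $\omega_j$ in absolute value. Treating null and non-null coordinates separately gives $\|\widehat\beta_{A^c}\|^2\le\|v\|^2+\Omega^2$, which proves (6). Finally $\|\widetilde\beta\|\le K+1$, so the small-ball bound applies to folds 1 and 2 with $b=\widetilde\beta$. ∎

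**Proof of Theorem 1.** Every selected null $j$ lies in $A$ and has $\Delta_j^2=W_j\ge\tau$. If $\|\Delta_A\|\le r$, there are at most $r^2/\tau$ such indices, so $\mathrm{FDP}\le q/2$. It suffices to show that $P(\|\Delta_A\|>r)\le5\alpha$. Only outcomes with $r<\infty$ need attention.

*The radius $r_1$.* By Lemma 2 and Markov's inequality, outside an event of probability $5\alpha$ we have Lemma 2(iii) for both folds and
$$|\xi_1(g_2)|\le\Gamma t_N,\qquad|\xi_2(g_1)|\le\Gamma t_N,\qquad\sum_{j\in A}\xi_1(e_j)^2\le mG^2t_N^2.$$
Put $B=B_1(\Delta)+B_2(\Delta)$. By (4) and $\Gamma\le1/2$,
$$B\le(g_1+g_2)^\top\Delta+2t_N^2\le L_2(g_1)+L_1(g_2)+2\Gamma t_N+B/2+2t_N^2.$$
Thus $B_1(\Delta)\le B\le\bar B$, which justifies the second entry of $r_1$. Applying (4) to $e_j$ for $j\in A$ gives $\|(L-\Delta)_A\|\le\sqrt mG(t_N+\bar B)$, which justifies the first.

*The radius $r_2$.* The vector $\Delta$ has at most $k'$ nonzero entries. Hence $g_1^\top\Delta+\mu\|\Delta\|_1\le\nu\|\Delta\|$. By Lemma 2 and a union bound, outside an event of probability $2\alpha$,
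$$\|L-\Delta\|_\infty\le G(t_N'+\nu\|\Delta\|).$$
Also $\|\Delta\|\le\|L\|_{[k']}+\sqrt{k'}\|L-\Delta\|_\infty$. Since $\sqrt{k'}G\nu\le1/2$, we obtain $\|L-\Delta\|_\infty\le2G(t_N'+\nu\|L\|_{[k']})$. Therefore $\|\Delta_A\|\le r_2$.

*The radius $r_3$.* Work in the transformed coordinates. Apply Lemma 3 with $v_0=K_0^4$ to $X=\widetilde\varepsilon z$ and to $X=w(u^\top\Pi z)(I-\Pi)z$, where $u$ is a leading unit left singular vector of $M$. Together with Chebyshev's inequality, this shows that outside an event of probability $4\alpha$,
$$\|g\|\le\kappa R,\quad\|M\|\le\bar M,\quad P(D=1)\ge\widehat\pi,\quad\|\Pi(g_1-g)\|\le K_0t_N\sqrt{m+1}.$$
Fix such an outcome and put $a=\widehat\pi/(4K_0)$. By Condition 2, for each unit $v$ a fresh pair satisfies
$$D=1,\qquad|\widetilde\beta^\top z|\le2K_0\|\widetilde\beta\|\widehat\pi^{-1/2},\qquad|v^\top z|>a$$
with probability at least $\widehat\pi-\widehat\pi/4-\widehat\pi/4$. Restricting expectations to this event gives $H\succeq\kappa I$. If $\Delta\ne0$, taking $v=\Delta/\|\Delta\|$ likewise gives
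$$v^\top g=E\big\{|v^\top z|\,|\sigma(\beta_0^\top z)-\sigma(\widetilde\beta^\top z)|\big\}\ge\kappa\min(\|\Delta\|,1).$$
As $R<1$, it follows that $\|\Delta\|\le R$.

By (5) and Condition 2, $\|g-H\Delta\|\le K_0^3\|\Delta\|^2$. Therefore
$$\kappa\|\Pi\Delta\|\le\|\Pi H\Pi\Delta\|=\|\Pi H\Delta-M\Delta\|\le\|\Pi g\|+K_0^3R^2+\bar MR.$$
For $j\in A$, the $j$th coordinate of the original error is $e_j^\top\Sigma^{-1/2}\Pi\Delta$. Its norm on $A$ is thus at most $\|\Sigma^{-1/2}\|\|\Pi\Delta\|\le r_3$. ∎

**Proof of Theorem 2.** In all four cases $\epsilon_n^2\le c_0$, so Lemma 4 applies. We claim that w.h.p.
$$r\le C\sqrt s\,\rho_n.\tag{9}$$

To see that this suffices, put $\rho=C_0\rho_n$ and $S_1=\{j:|\widehat\beta_j|\ge\rho/2\}$. For large $C_0$, (6) gives $|S_0\setminus S_1|\le C\epsilon_n^2/\rho^2\le\eta s/2$. Then $|S_1|\ge s/2$ and $\omega_{|S_1|}\le\rho/2$, so $S_1\subset A$. At $u=\min_{j\in S_1}W_j$,
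$$u\,|\{j:W_j\ge u\}|\ge s\rho^2/8\ge2r^2/q.$$
Hence $\widehat S\supset S_1$, and the power is at least $(1-\eta/2)^2\ge1-\eta$.

We now prove (9). By Condition 3, (5), (6) and Markov's inequality, w.h.p.
$$\|g\|\le C\epsilon_n,\qquad\|g_l\|\le C\sqrt{p/n},\qquad B_l(\Delta)+|g_l^\top\Delta|\le C\epsilon_n^2.\tag{10}$$

The set $\{a:G_l(a)\le1\}$ is compact and convex, with support function $v\mapsto\mathbb P_lw|v^\top z|+\mu\|v\|_1$. In cases (a) and (b), this function is at least $c\|v\|$ for all $v$. In case (a), $\|v\|_*\le\sqrt{2p/N}\|v\|$, so (7) covers every $v$. In case (b), any $v$ not covered by (7) has $\mu\|v\|_1\ge\|v\|_*>c_1\|v\|$. In both cases, therefore,
$$G_l(a)\le C\|a\|\quad\text{for all }a.\tag{11}$$

**Case (a).** By (10) and (11), $G\le C$ and $\Gamma\le C\sqrt{p/n}\le1/2$. Lemma 2(i) and (ii) give, w.h.p.,
$$\bar B\le C(\epsilon_n^2+\sqrt p/n),\qquad\|L_A\|\le C\epsilon_n+C\sqrt s\,(n^{-1/2}+\epsilon_n^2).$$
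Since $p\le n$, the first entry of $r_1$ is at most $C(\epsilon_n+\sqrt s\,\epsilon_n^2)$. This proves (9) when $s\epsilon_n^2\le1$.

Otherwise $(n\epsilon_n^2)^2\ge ns\epsilon_n^2>n\ge p$, so $\bar B\le C\epsilon_n^2$. By (7), the second entry of $r_1$ is then at most $C\epsilon_n$.

**Case (b).** Here $G\le C$, $k'\le Ck$, $\epsilon_n\le\sqrt s\mu$, $t_N'\le C\mu$ and $k\mu\le C\sqrt{c_0}$. Sub-Gaussianity gives $\|g_1-g\|_\infty\le C\mu$ w.h.p. Hence $\nu\le C\sqrt k\mu$ and $\sqrt{k'}G\nu\le Ck\mu\le1/2$. By Lemma 2 and (10), w.h.p.
$$\|L-\Delta\|_\infty\le C(\mu+\epsilon_n^2+\mu\sqrt k\,\epsilon_n)\le C\mu.$$
Thus $\|L_A\|\le C\sqrt s\mu$ and $\|L\|_{[k']}\le C\sqrt k\mu$. It follows that $r_2\le C\sqrt s(\mu+k\mu^2)\le C\sqrt s\mu$.

**Case (c).** The change of coordinates alters only constants. The Cauchy–Schwarz inequality and Condition 3 give $P(D=1)\ge c$. Since $n\ge1/c_0$, w.h.p. $\widehat\pi\ge c$ and $\kappa\ge c$. The variance bound in Lemma 3 gives $|g_1^\top g_2|\le C(\epsilon_n^2+\sqrt p/n)$ w.h.p. Therefore
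$$R\le C(\epsilon_n+p^{1/4}/\sqrt n)<1,\tag{12}$$
which proves (9).

**Case (d).** If $sp>n^2$, then $p^{1/4}/\sqrt n\le s^{1/4}\sqrt p/n$, and (12) suffices. Assume $sp\le n^2$. In the transformed coordinates $x\sim N(0,I)$, and by (3),
$$H=E\big[\Psi(\beta_0^\top x,\beta_0^\top x')\,\sigma'\{\widetilde\beta^\top(x-x')\}(x-x')(x-x')^\top\big],$$
where $\Psi(a,a')=1-E\exp\{-(e^a+e^{a'})\Lambda_0(U\wedge U')\}$.

The function $\Psi$ is 1-Lipschitz in each argument. Replacing $\beta_0$ by $\widetilde\beta$ therefore changes $H$ by at most $C\|\Delta\|$ in operator norm. After this replacement the scalar weight depends only on $(\Pi x,\Pi x')$. That pair is independent of the centered vector $(I-\Pi)(x-x')$, so the off-diagonal block vanishes. Hence $\|M\|\le C\epsilon_n$.

We use the following bound (Vershynin, 2012, Remark 5.40). For $N$ i.i.d. sub-Gaussian vectors in dimension $d$, the sample and population second moment matrices differ in norm by at most $\vartheta\vee\vartheta^2$ with probability at least $1-2e^{-cu^2}$. Here $\vartheta=(C\sqrt d+u)/\sqrt N$, and $c,C$ depend only on the sub-Gaussian norm. We apply this to projections of $\sqrt w\,z$.

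First, let $V$ be a $p\times p$ matrix of rank at most $m+1$ that is independent of fold $l$. Project onto the sum of the ranges of $\Pi$ and $(I-\Pi)V^\top$, which has dimension at most $Cs$. This gives, w.h.p.,
$$\|(M_l-M)V^\top\|\le C\|V\|\sqrt{s/n}.\tag{13}$$

Second, $\|M_1\|\le C\sqrt{p/n}$ w.h.p. For $p\le n$, use $\|M_1\|\le\|M\|+\|H_1-H\|$. For $p>n$, use $\|M_1\|^2\le\|\Pi H_1\Pi\|\,\|H_1\|\le Cp/n$.

Now write
$$M_1M_2^\top=MM^\top+(M_1-M)M^\top+M_1(M_2-M)^\top$$
and apply (13) with $V=M$ and with $V=M_1$. We obtain $\bar M^2\le C(\epsilon_n^2+\sqrt{sp}/n)$. Also $\|\Pi g_1\|\le C\epsilon_n$ w.h.p. Combining these bounds with (12) and $sp\le n^2$,
$$r_3\le C\epsilon_n+C\Big(\epsilon_n+\frac{(sp)^{1/4}}{\sqrt n}\Big)\Big(\epsilon_n+\frac{p^{1/4}}{\sqrt n}\Big)\le C\Big(\epsilon_n+\frac{s^{1/4}\sqrt p}n\Big).$$
This is (9). ∎

**Proof of Theorem 3.** Notation introduced in this proof is local, and $c,C$ are absolute constants. Put
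$$f_j=\frac{s\,I(j\in\widehat S)}{|\widehat S|\vee s}\in[0,1].$$
Under any law, $s^{-1}\sum_{j\text{ null}}f_j\le\mathrm{FDP}$. Under $P_S$, considering $|\widehat S|\le s$ and $|\widehat S|>s$ separately gives
$$s^{-1}\sum_{j\in S}f_j\ge|\widehat S\cap S|/s-\mathrm{FDP}.\tag{14}$$

**Part 1: the term $\rho^{(1)}$.** Suppose the power exceeds $3q+\eta$ at every $P_S$. Take $s$ disjoint blocks of size $d=\lfloor p/s\rfloor\ge2$, and draw $S$ by choosing one index uniformly from each block. Choose $J$ uniformly from $S$. Form $S'$ by replacing $J$ with a uniformly chosen different index from its block.

Let $a$ and $a'$ be the overall means of $f_J$ when the data come from $P_S$ and $P_{S'}$, respectively. By (14), $a\ge2q+\eta$. Given $S'$, the index $J$ is uniform over $s(d-1)$ nulls, so $a'\le q/(d-1)$. In particular $a\ge da'$.

Even with $T$ and $U$ both observed, the Kullback–Leibler divergence between $P_S$ and $P_{S'}$ is $E(e^V-1-V)=e^{\rho^2}-1$, where $V\sim N(0,2\rho^2)$. For $\rho\le1$, the data processing inequality gives
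$$2n\rho^2\ge a\log(a/a')-a+a'\ge\eta(\log d-1+1/d)\ge c\eta\log(ep/s).$$
This is impossible if $\rho\le c_\eta\rho^{(1)}$ with $c_\eta$ small.

**Part 2: the term $\rho^{(2)}$.** Let $C_1$ be a large constant depending on $\eta$. If $p\le C_1n$, then $\rho^{(2)}\le\sqrt{C_1}\rho^{(1)}$, and Part 1 applies after decreasing $c_\eta$. So assume $p>C_1n$ and $\rho=\varsigma\rho^{(2)}$ with $\varsigma$ small. Set
$$\gamma^2=\varsigma\Big(\frac{\sqrt p}n\wedge1\Big),\qquad\theta^2=\varsigma\Big(\frac{\sqrt{sp}}n\wedge\frac1{\log n}\Big).$$
Then $\theta\gamma=\rho\sqrt s$ and $\theta/\sqrt n\le\gamma$. Fix $S$ and write $P=P_S$.

*Construction.* Let $v_0=\mathbf 1_S/\sqrt s$. Draw $v$ uniformly from $\{\pm s^{-1/2}\}^S$ and, independently, $u$ uniformly from $\{\pm(p-s)^{-1/2}\}^{S^c}$. View both as unit vectors in $\mathbb R^p$, and put
$$\beta=\theta\gamma(v_0+v)+\gamma u.$$
The null coordinates of $\beta$ are the $j\in S$ with $v_j<0$. We construct a censoring mechanism that hides the difference between $\beta$ and $\rho\mathbf 1_S$.

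Write $a_0=v_0^\top x$, $a=v^\top x$ and $Z=u^\top x$. Let $F=\{\theta|a_0|\le0.1,\ \theta|a|\le0.1\}$, so that $P(F^c)\le4n^{-1/(200\varsigma)}$. Define
$$C_\gamma=E\{\cosh(\gamma Z)\mid|Z|\le1\},\qquad S_\gamma=E\{\sinh(\gamma|Z|)\mid|Z|\le1\}.$$
These satisfy $1\le C_\gamma\le1+\gamma^2$ and $0.45\gamma\le S_\gamma\le2\gamma$. On $F$, set
$$b=\frac{C_\gamma}{S_\gamma}(e^{-\theta\gamma a}-1),\quad\pi=\tfrac12I(|Z|\le1)(1+b\operatorname{sign}Z),\quad\ell=\frac{e^{\theta\gamma a+\gamma Z}}{C_\gamma},\quad h_1=e^{\theta\gamma a_0}.$$
Then $|b|\le1$, so $\pi\in[0,1]$. Integrating over $Z$ gives the exact identities
$$E_Z\pi=\pi_0,\qquad E_Z(\pi\ell)=\pi_0e^{\theta\gamma a}(C_\gamma+bS_\gamma)/C_\gamma=\pi_0.\tag{15}$$

Let $Q_{v,u}$ be the Cox law with $x\sim N(0,I_p)$, coefficient $\beta$ and baseline hazard $I(t>1)/C_\gamma$. On $F^c$, its censoring is as under $P$. On $F$, the time $U$ is uniform on $(0,1)$ with probability $1-\pi$. Otherwise $U-1$ is exponential with rate $1+h_1(1-\ell)$. This rate is positive for small $\varsigma$, because $|\ell-1|\le C\gamma$ on $F\cap\{|Z|\le1\}$.

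*The likelihood ratio.* Let $\widetilde Q_{v,u}$ be the law of $(Y,x,\delta)$ that agrees with $Q_{v,u}$ on $F$ and with $P$ on $F^c$. The $n$-fold products of $Q_{v,u}$ and $\widetilde Q_{v,u}$ differ by at most $nP(F^c)$ in total variation.

On $F$, the failure and censoring hazards after time 1 add up to $1+h_1$ under both $Q_{v,u}$ and $P$. Hence $\mathcal L=d\widetilde Q_{v,u}/dP$ equals 1 on $F^c$, while on $F$,
$$\mathcal L=\begin{cases}(1-\pi)/(1-\pi_0),&Y<1,\\ \pi\ell/\pi_0,&Y>1,\ \delta=1,\\ \pi\{1+h_1(1-\ell)\}/\pi_0,&Y>1,\ \delta=0.\end{cases}$$
In particular $\mathcal L\le C$.

Under $P$, the vector $x_{S^c}$ is independent of $O=(x_S,Y,\delta)$. Expand $\mathcal L$ in orthonormal Hermite polynomials of $Z$, with coefficients $\psi_i(O)$. By (15), $\psi_0=1$. Also $\sum_i\psi_i^2\le C$.

On $F$ we have $E_Z(Z\pi)=\pi_0b\,E(|Z|\mid|Z|\le1)$ and $b=-(\gamma C_\gamma/S_\gamma)\theta a+O(\gamma)$. Therefore
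$$\psi_1=\theta a\chi+\zeta,$$
where $\chi$ is a bounded function of $I(Y<1)$ that does not depend on $(v,u)$. The remainder $\zeta$ is a function of $(a,a_0,Y,\delta)$, with $|\zeta|\le C\gamma$ on $F$ and $|\zeta|\le C\theta|a|$ on $F^c$. For small $\varsigma$ we have $P(F^c)\le n^{-2}$, so $E\zeta^2\le C\gamma^2+C\theta^2/n\le C\gamma^2$.

*The second moment.* Let primes refer to an independent draw $(v',u')$. Let $\Pi$ and $\Pi'$ project onto $\operatorname{span}(v_0,v)$ and $\operatorname{span}(v_0,v')$. Put $\omega=\|\Pi'v\|+\|\Pi v'\|\le2$.

Under $P$, the pair $(Y,\delta)$ depends on $x$ only through $a_0$. Hence $E(a\mid a',a_0,Y,\delta)=(\Pi'v)^\top x$, and symmetrically for $a'$. Expanding the product shows that $\mathfrak m=E_P(\psi_1\psi_1')$ satisfies
$$|\mathfrak m|\le C(\theta^2\omega+\theta\gamma\omega+\gamma^2)\le C(\gamma^2+\theta^2\omega).\tag{16}$$
Note that $\mathfrak m$ depends only on $(v,v')$. The normal variables $Z$ and $Z'$ have correlation $t=u^\top u'$, so
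$$E_P(\mathcal L\mathcal L')=\sum_{i\ge0}t^iE_P(\psi_i\psi_i')\le1+t\mathfrak m+Ct^2.$$

Fix $j\in S$. Let $Q_j$ and $\widetilde Q_j$ be the mixtures of $Q_{v,u}^{\otimes n}$ and $\widetilde Q_{v,u}^{\otimes n}$ conditional on $v_j<0$. The variable $t$ is an average of $p-s\ge p/2$ independent signs and is independent of $(v,v')$. The Cauchy–Schwarz inequality, the sub-Gaussian bounds for $t$, and (16) give
$$1+\chi^2(\widetilde Q_j\,\|\,P^{\otimes n})\le Ee^{nt\mathfrak m+Cnt^2}\le\Big(Ee^{C\varsigma^2(1+s\omega^2)}\Big)^{1/2}(1-Cn/p)^{-1/4}.$$
Here we used $n^2\gamma^4/p\le\varsigma^2$ and $n^2\theta^4/p\le\varsigma^2s$.

Before conditioning on the $j$th signs, and given $v'$, the variable $s\|\Pi'v\|^2$ is a sum of at most two squared Rademacher sums with unit coefficient vectors. The same holds with the roles reversed. Conditioning on $v_j,v_j'<0$ multiplies probabilities by at most 4. Thus $\sqrt s\,\omega$ is sub-Gaussian with an absolute constant.

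The last display therefore tends to 1, uniformly in $n,p,s,j$, as $\varsigma\to0$ and $C_1\to\infty$. Also $nP(F^c)\to0$ uniformly. We may thus choose the constants so that $Q_j$ is within $\eta$ of $P^{\otimes n}$ in total variation for every $j\in S$.

*Conclusion.* Average the FDR bound at $Q_{v,u}$ over $(v,u)$. Each $j\in S$ is null with probability $1/2$, so
$$q\ge\frac1{2s}\sum_{j\in S}E_{Q_j}f_j\ge\frac12\Big(\frac1s\sum_{j\in S}E_Pf_j-\eta\Big)\ge\frac12(\mathrm{power}_P-q-\eta).$$
The last step uses (14) and FDR control at $P$. Hence $\mathrm{power}_P\le3q+\eta$. ∎
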